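\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\tilde{O}}

\title{Quantum Sparse Support Vector Machines via Minimum Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Sparse SVM, the linear classifier with hinge loss and $L_1$ penalty, can be trained in sublinear quantum time on the truncated subgaussian problems of Saeedi and Arodz. With $p$ normalized features and $m=O(p)$ samples, accuracy $\varepsilon$ is reached in time $\Ot(\sqrt p/\varepsilon^6)$, for every regularization constant. The proof consists of two union bounds and a telescoping sum, and its only quantum ingredient is minimum finding. It needs neither a linear programming solver nor a bound on the slack variables. We also show that the slack bound in the original argument fails, and that some normalization of the features is necessary.
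\end{abstract}

\section{Introduction}

When a dataset has many samples and many features, even reading one row or one column may be expensive. Quantum access to the data can make it possible to train a model at a lower cost than that. Speedups are known, for example, for least-squares SVM \cite{RML}, for maximum-margin classification \cite{LCW}, and for Lasso \cite{CdW}.

Our subject is Sparse SVM \cite{ZRHT}. The main theorem of Saeedi and Arodz \cite[Theorem 3]{SA} states that, for a family of problems with $p$ features, $m=O(p)$ samples and $O(\log p)$ informative features, quantum training has complexity
\begin{equation}\label{eq:target}
\Ot\big(\sqrt{m+2p}\;\mathrm{poly}(\log p,1/\varepsilon)\big).
\end{equation}
Their argument computes Gaussian moments of the hinge loss, applies Bernstein's inequality, estimates the resulting error functions, and uses strong duality to bound the solutions of a linear program (LP). These bounds are passed to the quantum LP solver of van Apeldoorn and Gily\'en \cite{vAG}, which in turn rests on a reduction to matrix games and on quantum Gibbs sampling. We know of no other proof.

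\subsection{Our Contribution}

We derive (\ref{eq:target}) from three elementary facts, proved in Section \ref{sec:lemmas}.
\begin{enumerate}
\item With high probability the underlying sparse model has zero training loss. Hence the optimal weights have $L_1$ norm $O(\sqrt{\log p})$.
\item Any weight vector of small $L_1$ norm is nearly matched by an average of a few greedily chosen single-feature models. Each choice is a minimum over $2p+1$ numbers.
\item There are few such averages, so a polylogarithmic subsample estimates the objective on all of them.
\end{enumerate}
The only results imported are Hoeffding's inequality and the minimum finding algorithm of D\"urr and H\o yer. Two hypotheses of \cite{SA}, the truncation of the tails and the upper bound on the class separation, turn out to be unnecessary.

We make two conventions explicit. First, training returns the weights and the objective value, rather than a list of $m$ slack variables. Second, the features are bounded. This is implicit in \cite{SA}, because the solver used there works with matrix entries in $[-1,1]$. Theorem \ref{thm:limits} shows that (\ref{eq:target}) is false if either convention is dropped. In particular, running that solver on the full LP cannot achieve (\ref{eq:target}), so some change to the training procedure is unavoidable.

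\section{Background on Sparse Linear Classifiers}

A training set consists of $m$ pairs $(x_i,y_i)\in\mathbb{R}^p\times\{-1,1\}$. Write $a_i=y_ix_i$ and $[s]_+=\max(0,s)$. For a regularization constant $\lambda>0$, the Sparse SVM objective is
\begin{equation}\label{eq:L}
L(\beta)=\frac1m\sum_{i=1}^m[1-a_i^T\beta]_+ +\lambda\norm{\beta}_1 .
\end{equation}
Its minimum $L^*$ is attained, and $L^*\le L(0)=1$. To \emph{train to accuracy $\varepsilon$} is to output the non-zero entries of a vector $\beta$ with $L(\beta)\le L^*+\varepsilon$, and a number within $\varepsilon$ of $L^*$.

The equivalent LP writes $\beta=\beta^+-\beta^-$ with $\beta^\pm\ge0$, and replaces the $i$-th loss by a slack variable subject to $\xi_i\ge0$ and $\xi_i\ge1-a_i^T\beta$. A trained $\beta$ determines an exactly feasible, $\varepsilon$-optimal point of this LP through $\xi_i=[1-a_i^T\beta]_+$.

Logarithms are natural, and $\Ot$ hides factors polylogarithmic in the parameters.

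\section{Training Sparse SVM using Quantum Minimum Finding}

\subsection{Sample Weights and Single-Feature Models}\label{sec:alg}

The algorithm is given $\varepsilon,\delta\in(0,1)$, an integer $H\ge1$ bounding all feature magnitudes $|x_i^j|$, and an integer radius $B\ge1$. With $G=1+BH$ we have
\begin{equation}\label{eq:G}
|1-a_i^T\beta|\le G\qquad\text{whenever }\norm{\beta}_1\le B .
\end{equation}
Let $U=\{0,\pm Be_1,\dots,\pm Be_p\}$, where $e_j$ are the coordinate vectors, and set
\[
T=\Big\lceil\frac{2G}{\varepsilon}\Big\rceil^2,\qquad
\eta=\frac1{G\sqrt T},\qquad
k=\Big\lceil\frac{8G^2}{\varepsilon^2}\Big(T\log(2p+1)+\log\frac8\delta\Big)\Big\rceil .
\]
\begin{enumerate}
\item Draw $k$ indices from $\{1,\dots,m\}$ uniformly and independently. Call the corresponding vectors $b_1,\dots,b_k$, and let $\tilde L$ be the objective (\ref{eq:L}) with these in place of $a_1,\dots,a_m$. Only the indices are stored. Give each $b_i$ the weight $\alpha_{i,1}=0$.
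\item For $t=1,\dots,T$, use quantum minimum finding to choose $u_t\in U$ minimizing
\[
F_t(u)=\frac1k\sum_{i=1}^k\alpha_{i,t}(1-b_i^Tu)+\lambda\norm{u}_1 .
\]
Then let $\alpha_{i,t+1}$ be the point of $[0,1]$ nearest to $\alpha_{i,t}+\eta(1-b_i^Tu_t)$.
\item Return $\bar\beta=\frac1T\sum_{t=1}^Tu_t$ and $\tilde L(\bar\beta)$.
\end{enumerate}

\subsection{Data Access Model}\label{sec:model}

As in \cite{SA}, individual features and labels can be queried in superposition, and we count oracle calls and elementary gates. An arithmetic operation has polylogarithmic cost.

The algorithm of D\"urr and H\o yer \cite{DH} finds a minimum of $N$ numbers with probability at least $1/2$, using $O(\sqrt N)$ evaluations and $\Ot(\sqrt N)$ further gates. In each round we keep the best of $\lceil\log_2(2T/\delta)\rceil$ runs, so all $T$ minima are correct with probability at least $1-\delta/2$.

A vector in $U$ has at most one non-zero entry. Evaluating $F_t$ on it, or updating the weights, therefore costs $\Ot(k)$. The indices and weights are classical and can be written into the evaluation circuit. Step 3 costs $\Ot(Tk)$. The total is
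\begin{equation}\label{eq:cost}
\Ot(Tk\sqrt p)=\Ot\big(\sqrt p\,(BH/\varepsilon)^6\big).
\end{equation}

\section{Lower Bounds for Complexity of Sparse SVM Training}

This section shows what a sublinear algorithm cannot do. The proof of the main theorem does not depend on it.

As observed in \cite[Theorem 1]{SA}, computing $L^*$ exactly requires $\Omega(m)$ queries. To see this, fix $\lambda\in(0,1)$, let $t$ of the vectors $a_i$ equal $-e_1$, and let the others equal $e_1$. If $t<(1-\lambda)m/2$, then $\beta=e_1$ is optimal and $L^*=\lambda+2t/m$. So $L^*$ reveals the parity of $\Omega(m)$ arbitrary bits, and the parity of $n$ bits requires $n/2$ quantum queries \cite{BBCMW}.

Two further obstacles apply to approximate training, even on the problems covered by the main theorem.

\begin{theorem}\label{thm:limits}
Fix $\lambda\in(0,1)$ and let $m=p\to\infty$. Each of the following holds for some distributions satisfying the sparsity and tail assumptions of Theorem \ref{thm:main}.
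\begin{enumerate}
\item[(a)] The features lie in $[-1,1]$ and, with high probability, every feasible point of the LP with objective at most $L^*+1$ has $\Omega(m)$ slacks of size at least $1/2$.
\item[(b)] The features have magnitude $O(p)$, and training to accuracy $0.01$ with probability $2/3$ requires $\Omega(m)$ quantum queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y$ be a uniform sign and $x=ya$, where $a$ is independent of $y$ and its first $p'=\lceil1+8\log p\rceil$ entries equal $\lambda/4$. The unit vector with equal positive entries in these positions gives every sample margin $\lambda\sqrt{p'}/4$, which exceeds $1$ for large $p$. The tail assumptions therefore hold for all $\mu$ and $\Delta$, whatever the other entries of $a$ are. For any $\beta$, the first $p'$ entries contribute at most $\lambda\norm{\beta}_1/4$ to $a^T\beta$.

(a) Let one further entry of $a$ be $1$ with probability $(1+\lambda)/2$ and $0$ otherwise, and let the rest vanish. The extra entry makes the optimal model non-null with high probability. A feasible point with objective at most $2$ has $\lambda\norm{\beta}_1\le2$. Hence $\xi_i\ge1/2$ whenever the extra entry of $a_i$ is $0$, and with high probability there are $\Omega(m)$ such samples.

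(b) Let $n=\lfloor m/4\rfloor$ and let $z\in\{-1,1\}^n$ be unknown. Choose $j\in\{1,\dots,n\}$ uniformly, set entry $p'+j$ of $a$ to $100nz_j$, and let the rest vanish. A data query can be simulated with two queries to $z$.

The weights $\beta_{p'+j}=z_j/(100n)$ show that $L^*\le0.01$. If $L(\beta)\le0.02$, then each sample whose index $j$ satisfies $z_j\beta_{p'+j}\le0$ has loss at least $0.995$. For large $n$ there are thus at most $0.09n$ such samples. The expected number of indices occurring in no sample is at most $e^{-4}n$, so with probability at least $5/6$ there are at most $0.11n$ of them. With probability at least $1/2$, training therefore yields a sign vector within Hamming distance $n/5$ of $z$. A uniform guess from that Hamming ball, whose size is at most $2^{0.73n}$, identifies $z$ with overall probability at least $\rho=2^{-0.73n-1}$.

A $q$-query algorithm that identifies every $z$ with probability at least $\rho$ satisfies $\sum_{s\le q}\binom ns\ge\rho2^n$ \cite{FGGS}. This forces $q=\Omega(n)$.
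\end{proof}

\section{Speedup in Quantum Sparse SVM for Well-Separated Classes}

\subsection{Truncated Subgaussian Classification Problems}

The family introduced in \cite{SA} limits how often a sample falls short of unit margin along one fixed direction.

\begin{mydef}\label{def:trunc}
Let $\mu>1$ and $\Delta>0$. A distribution of pairs $(x,y)$ is a \emph{$(\Delta,\mu)$-truncated subgaussian problem} with underlying vector $\beta^\star$, where $\norm{\beta^\star}_2=1$, if the following holds within each class. On $(-\infty,1]$ the margin $v=yx^T\beta^\star$ has density at most that of the normal law $\mathcal N(\mu,1)$, and it has no mass below $-\Delta$.
\end{mydef}

We now state the main theorem and deduce it from three lemmas, which are proved in Section \ref{sec:lemmas}.

\begin{theorem}\label{thm:main}
Fix $c>1$. For $p\to\infty$, let $D_p$ be a $p$-dimensional $(\Delta_p,\mu_p)$-truncated subgaussian problem with $\mu_p>c\sqrt{1+8\log p}$, whose underlying vector has at most $p'=\lceil1+8\log p\rceil$ non-zero entries. Suppose we have oracle access to $m=O(p)$ independent samples from $D_p$, with features bounded by $H$. Then, for every $\lambda>0$ and $\varepsilon,\delta\in(0,1)$, Sparse SVM can be trained to accuracy $\varepsilon$, with probability at least $1-\delta-O(p^{-3})$, in quantum time
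\[
\Ot\big(\sqrt p\,(H/\varepsilon)^6\big).
\]
In particular, (\ref{eq:target}) holds for $H=1$, and more generally for $H=\mathrm{poly}(\log p)$.
\end{theorem}

\begin{proof}
Run the algorithm of Section \ref{sec:alg} with $B=\lceil\sqrt{p'}\rceil$. The running time is given by (\ref{eq:cost}). By Lemma \ref{lem:norm}, with probability $1-O(p^{-3})$ a minimizer $\hat\beta$ of $L$ has $\norm{\hat\beta}_1\le B$. Fix such a training set and such a minimizer.

With probability at least $1-\delta$, all minima in Step 2 are correct and the conclusion of Lemma \ref{lem:sample} holds for $\hat\beta$. Using Lemma \ref{lem:greedy} for the middle inequality,
\[
L^*\le L(\bar\beta)\le\tilde L(\bar\beta)+\frac\varepsilon4
\le\tilde L(\hat\beta)+\frac{3\varepsilon}4
\le L(\hat\beta)+\varepsilon=L^*+\varepsilon .
\]
The same chain shows that $\tilde L(\bar\beta)$ is within $\varepsilon$ of $L^*$.
\end{proof}

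\subsection{Comparison with the LP-Based Analysis}

Theorem \ref{thm:main} does not need the conditions $\mu_p<p$ and $\Delta_p\le8\log p$ of \cite{SA}. Its exponent of $1/\varepsilon$ is $6$, whereas the LP solver has exponent $3$. The original theorem leaves this polynomial unspecified.

\paragraph{The slack bound.}
The cost of the LP solver is polynomial in the $L_1$ norm $R$ of an optimal primal solution, and \cite[Lemma 7]{SA} asserts that $R=O(\log p)$. However, multiplying $L(\hat\beta)\le L(\beta^\star)$ by $m$ to bound $\sum_i\xi_i$ also multiplies the penalty $\lambda\norm{\beta^\star}_1$ by $m$. That factor is missing there, and Theorem \ref{thm:limits}(a) gives $R=\Omega(m)$. Allowing constraint violations of size $1/4$ still leaves $\Omega(m)$ non-zero slacks to write down.

\paragraph{Keeping the original solver.}
The bound (\ref{eq:target}) also holds with the solver of \cite{vAG} as the only quantum subroutine. We may assume $\lambda\le H$, since otherwise $\beta=0$ is optimal. The numbers $F_t(u)/(2G)$ then form a game with one row, $2p+1$ columns, and payoffs in $[-1,1]$. By \cite[Theorem 9]{vAG}, a $\gamma$-optimal strategy supported on $\Ot(\gamma^{-2})$ columns can be found with high probability using $\Ot(\sqrt p/\gamma^3)$ evaluations and gates. For $\gamma=\varepsilon/(2G)$, the best of these columns minimizes $F_t$ to within $\varepsilon$. Taking it as $u_t$ adds $\varepsilon$ to (\ref{eq:best}) below, and so to the final error.

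\paragraph{Standardized features.}
It suffices to assume $\frac1m\sum_i(x_i^j)^2\le1$ for each $j$ in place of boundedness. Clipping a feature value $s$ to $[-H,H]$ changes it by at most $s^2/H$. For $H=\lceil B/\varepsilon\rceil$, this changes $L$ by at most $\varepsilon$ on the ball $\norm{\beta}_1\le B$. Running the algorithm on the clipped data, and comparing with the same $\hat\beta$, gives (\ref{eq:target}) with accuracy $3\varepsilon$.

\paragraph{Fixed regularization.}
Every training set satisfies $\lambda\norm{\hat\beta}_1\le L^*\le1$. With $B=\lceil1/\lambda\rceil$, the algorithm therefore needs no distributional assumption, and Definition \ref{def:trunc} serves only to make the cost uniform in $\lambda$. It also follows that, for bounded features and fixed $\lambda$, the $\Omega(m)$ lower bound does not extend to constant error, contrary to the last clause of \cite[Theorem 1]{SA}. Theorem \ref{thm:limits}(b) provides such an extension when large features are allowed.

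\subsection{Complexity Analysis for Truncated Subgaussian Problems}\label{sec:lemmas}

The distribution enters only through the first lemma.

\begin{lemma}\label{lem:norm}
In the setting of Theorem \ref{thm:main}, with probability $1-O(p^{-3})$ every minimizer $\hat\beta$ of $L$ satisfies $\norm{\hat\beta}_1\le\sqrt{p'}$.
\end{lemma}

\begin{proof}
Since $c>1$, we have $\mu_p-1\ge\sqrt{8\log p}$ for large $p$. By the Gaussian tail bound, a sample has $a_i^T\beta^\star\le1$ with probability at most $e^{-(\mu_p-1)^2/2}\le p^{-4}$. So with probability at least $1-mp^{-4}$, the vector $\beta^\star$ has zero loss on every sample. In that case
\[
\lambda\norm{\hat\beta}_1\le L(\hat\beta)\le L(\beta^\star)=\lambda\norm{\beta^\star}_1\le\lambda\sqrt{p'},
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

The second lemma is deterministic. It shows that, on the subsample, the output competes with the whole ball of radius $B$.

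\begin{lemma}\label{lem:greedy}
If each $u_t$ minimizes $F_t$ over $U$, then $\tilde L(\bar\beta)\le\tilde L(\beta)+\varepsilon/2$ for every $\beta$ with $\norm{\beta}_1\le B$.
\end{lemma}

\begin{proof}
Put mass $|\beta_j|/B$ on $\mathrm{sign}(\beta_j)Be_j$ for each $j$, and the remaining mass on $0$. Under this distribution on $U$, the mean of $u$ is $\beta$ and the mean of $\norm{u}_1$ is $\norm{\beta}_1$. The mean of $F_t(u)$ is thus $F_t(\beta)$. Since $\alpha s\le[s]_+$ for $\alpha\in[0,1]$, we obtain
\begin{equation}\label{eq:best}
F_t(u_t)\le F_t(\beta)\le\tilde L(\beta).
\end{equation}
Now fix $i$ and $w\in\{0,1\}$. Put $g_t=1-b_i^Tu_t$, so that $|g_t|\le G$ by (\ref{eq:G}). Projecting onto $[0,1]$ does not increase the distance to $w$, hence
\[
(\alpha_{i,t+1}-w)^2\le(\alpha_{i,t}-w)^2-2\eta(w-\alpha_{i,t})g_t+\eta^2G^2 .
\]
Summing over $t$ and dividing by $2\eta T$ gives
\[
\frac1T\sum_{t=1}^T(w-\alpha_{i,t})g_t\le\frac1{2\eta T}+\frac{\eta G^2}2=\frac G{\sqrt T}\le\frac\varepsilon2 .
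\]
The average of the $g_t$ is $1-b_i^T\bar\beta$, so maximizing over $w$ yields
\[
[1-b_i^T\bar\beta]_+\le\frac1T\sum_{t=1}^T\alpha_{i,t}(1-b_i^Tu_t)+\frac\varepsilon2 .
\]
Average over $i$ and add $\lambda\norm{\bar\beta}_1\le\frac\lambda T\sum_t\norm{u_t}_1$. The result is $\tilde L(\bar\beta)\le\frac1T\sum_tF_t(u_t)+\varepsilon/2$, and (\ref{eq:best}) completes the proof.
\end{proof}

The last lemma returns from the subsample to the full training set by counting the possible outputs. It uses Hoeffding's inequality \cite{Hoe}: an average of $k$ independent variables in $[0,G]$ differs from its expectation by more than $s$ with probability at most $2e^{-2ks^2/G^2}$.

\begin{lemma}\label{lem:sample}
Fix a training set and a vector $\hat\beta$ with $\norm{\hat\beta}_1\le B$. With probability at least $1-\delta/2$, we have $|\tilde L-L|\le\varepsilon/4$ at both $\hat\beta$ and $\bar\beta$.
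\end{lemma}

\begin{proof}
Let $W$ consist of $\hat\beta$ and all averages of $T$ elements of $U$, with repetitions allowed. This set contains $\bar\beta$, does not depend on the subsample, and has at most $2(2p+1)^T$ elements. For each $\beta\in W$ the hinge losses lie in $[0,G]$ by (\ref{eq:G}), and $\mathbb E\,\tilde L(\beta)=L(\beta)$. By Hoeffding's inequality and a union bound, $|\tilde L-L|$ exceeds $\varepsilon/4$ somewhere on $W$ with probability at most
\[
4(2p+1)^Te^{-k\varepsilon^2/(8G^2)}\le\delta/2 . \qedhere
\]
\end{proof}

\section{Related Work}

The classical ingredients are well known. The telescoping sum in Lemma \ref{lem:greedy} is Zinkevich's analysis of online gradient descent \cite{Zin}, applied in one dimension. Playing an online learner against best responses follows Freund and Schapire \cite{FS}. For the connection between such schemes and the Frank--Wolfe method, see \cite{Bach,WAL}. Shalev-Shwartz, Srebro and Zhang \cite{SSZ} show that greedy selection of a few features competes with all $L_1$-bounded predictors. Lemma \ref{lem:sample} is an Occam's razor argument \cite{BEHW}. Rademacher bounds \cite{KST} would allow a smaller subsample, at the price of more machinery.

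Among quantum algorithms, the closest to ours is the Lasso algorithm of Chen and de Wolf \cite{CdW}. It uses minimum finding to select a signed coordinate in each Frank--Wolfe step, and runs in time $\Ot(\sqrt p/\varepsilon^2)$. They also point out that logarithmically many samples suffice. Our speedup has the same source. Their analysis concerns the smooth squared loss under a norm constraint and uses amplitude estimation, whereas we treat the penalized hinge loss and evaluate each candidate exactly on a subsample.

Li, Chakrabarti and Wu \cite{LCW} obtain sublinear quantum time for maximizing the smallest margin, rather than minimizing an average loss. Lim, Qiu, Rebentrost and Wang \cite{LQRW} obtain square-root dependence on the dimension for sparse online learning, including the hinge loss. The problem family and the statement (\ref{eq:target}) are due to Saeedi and Arodz \cite{SA}.

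\begin{thebibliography}{99}
\bibitem{RML} P. Rebentrost, M. Mohseni, and S. Lloyd. Quantum support vector machine for big data classification. \emph{Physical Review Letters}, 113:130503, 2014.
\bibitem{LCW} T. Li, S. Chakrabarti, and X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. arXiv:1904.02276, 2019.
\bibitem{CdW} Y. Chen and R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. arXiv:2110.13086, 2021.
\bibitem{ZRHT} J. Zhu, S. Rosset, T. Hastie, and R. Tibshirani. 1-norm support vector machines. In \emph{NIPS}, 2003.
\bibitem{SA} S. Saeedi and T. Arodz. Quantum sparse support vector machines. arXiv:1902.01879, 2019.
\bibitem{vAG} J. van Apeldoorn and A. Gily\'en. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.
\bibitem{DH} C. D\"urr and P. H\o yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
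\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48(4):778--797, 2001.
\bibitem{FGGS} E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. How many functions can be distinguished with $k$ quantum queries? arXiv:quant-ph/9901012, 1999.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\bibitem{FS} Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29:79--103, 1999.
\bibitem{Bach} F. Bach. Duality between subgradient and conditional gradient methods. arXiv:1211.6302, 2012.
\bibitem{WAL} J.-K. Wang, J. Abernethy, and K. Y. Levy. No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization. arXiv:2111.11309, 2021.
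\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization}, 20(6):2807--2832, 2010.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.
\bibitem{KST} S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In \emph{NIPS}, 2008.
\bibitem{LQRW} D. Lim, Y. Qiu, P. Rebentrost, and Q. Wang. Quantum algorithm for sparse online learning with truncated gradient descent. arXiv:2411.03925, 2024.
\end{thebibliography}

\end{document}
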